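# Sharp Linesearch Tolerances for Hybrid Forward-Backward Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract :** Kankam, Pholasa and Cholamjiak proved strong convergence of a hybrid and a shrinking projection forward-backward algorithm when the linesearch tolerance satisfies $\delta<1/2$. We determine how far this range can be enlarged in a Hilbert space of dimension at least two. For every $\delta>1/2$ there is a strongly convex planar problem on which both algorithms, from a suitable starting point, are eventually asked to project onto the empty set. If $\sigma$ is the first trial step and $M=\sigma L>2$, the exact threshold over solvable convex problems with $L$-Lipschitz gradient is $(M-\sqrt{M^2-2M})/2$. We also find the exact threshold for each condition number $\kappa>1$ of the smooth term. It equals $\frac12+\frac34\kappa^{-1/3}+O(\kappa^{-2/3})$ as $\kappa\to\infty$. For the LASSO problem the threshold is $2$.

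**Keywords :** forward-backward algorithm; hybrid projection method; shrinking projection method; linesearch; counterexample.

**2010 Mathematics Subject Classification :** 47J25; 65K05; 90C25.

## 1 Introduction

Let $H$ be a real Hilbert space and consider the problem

$$\min_{x\in H}\ f(x)+g(x),\tag{1.1}$$

where $f$ is convex and differentiable and $g$ is proper, lower-semicontinuous and convex. Its solution set is denoted by $\Omega$. The forward-backward algorithm iterates the map

$$J(x,\alpha)=\operatorname{prox}_{\alpha g}(x-\alpha\nabla f(x)),$$

and in general it converges only weakly.

In 2003, Nakajo and Takahashi [1] obtained strong convergence for nonexpansive mappings by projecting the starting point onto an intersection of two half-spaces, a device that goes back to Haugazeau [2]. In 2008, Takahashi, Takeuchi and Kubota [3] introduced the shrinking projection method, which keeps all earlier cuts. If $\nabla f$ is $L$-Lipschitz, both methods apply to $J(\cdot,\alpha)$ for $\alpha\le 2/L$.

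In 2016, Bello Cruz and Nghia [4] avoided the use of $L$ by the following rule.

**Linesearch 1.1.** *Given $x$, $\sigma>0$, $\theta\in(0,1)$ and a tolerance $\delta>0$, return the largest $\alpha\in\{\sigma,\sigma\theta,\sigma\theta^2,\dots\}$ such that*

$$\alpha\|\nabla f(J(x,\alpha))-\nabla f(x)\|\le\delta\|J(x,\alpha)-x\|.\tag{1.2}$$

They required $\delta<1/2$. In 2019, Kankam, Pholasa and Cholamjiak [5] combined this rule with the two projection methods. In both algorithms below, $x^0\in\operatorname{dom}g$, the step $\alpha_k$ is given by Linesearch 1.1 at $x^k$, and

$$y^k=J(x^k,\alpha_k),\qquad E_k=\{z\in\operatorname{dom}g:\|y^k-z\|\le\|x^k-z\|\}.$$

**Algorithm 1.1** ([5, Algorithm 3.1]). *Put $Q_k=\{z\in\operatorname{dom}g:\langle z-x^k,x^0-x^k\rangle\le0\}$ and $x^{k+1}=P_{E_k\cap Q_k}(x^0)$.*

**Algorithm 1.2** ([5, Algorithm 3.2]). *Put $x^{k+1}=P_{E_0\cap\dots\cap E_k}(x^0)$.*

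Under their regularity conditions (A1) and (A2), they proved that both sequences converge strongly to $P_\Omega(x^0)$ if $\delta<1/2$ and $\inf_k\alpha_k>0$.

The tolerance controls the guaranteed step length $\min\{\sigma,\delta\theta/L\}$, so one would like it to be large. For the plain iteration $x^{k+1}=y^k$, Salzo [6] showed that every $\delta<1$ is admissible. One might expect the same improvement in [5], at least for Algorithm 1.1, which discards old cuts and so might recover from a wrong one.

In this paper we show that this improvement is impossible, and we find the exact range of $\delta$ for four classes of problems. Let $\dim H\ge2$, fix $\sigma$ and $\theta$, and put $M=\sigma L$. Each algorithm converges to $P_\Omega(x^0)$ for all solvable problems of a class and all starting points precisely under the condition in Table 1.

Table 1: Admissible tolerances

| Class of problems | Condition | Result |
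|---|---|---|
| $\nabla f$ is $L$-Lipschitz | $M\le2$, or $\delta\le\frac12(M-\sqrt{M^2-2M})$ | Theorem 3.2(i) |
| $\nabla f$ is $L$-Lipschitz, $g=0$ | $M\le2$, or $\delta\le\frac12(M+1-\sqrt{M^2-3})$ | Theorem 3.2(ii) |
| $f$ has condition number at most $\kappa$ | $\delta\le\delta^*(\kappa)$, see (3.3) | Theorem 3.4 |
| $f$ is quadratic | $\delta\le2$ | Proposition 4.2 |

The sufficient conditions $\delta<1/2$ and $M\le2$ come from [5] and from the nonexpansive theory [1, 3], respectively. We know of no earlier necessary condition on $\delta$ for these algorithms. The lower bounds of Pang [7] concern the speed of Haugazeau's method when all cuts are valid. Two of our tools are borrowed from performance estimation [8, 9]: the reduction to finitely many inequalities between gradients, and the use of Huber-type functions as worst cases.

Sect. 2 collects the inequalities that we need. Sect. 3 contains the construction and the sharp thresholds. Sect. 4 gives a numerical instance and treats the LASSO problem, and Sect. 5 concludes.

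## 2 Preliminaries

Throughout, $\dim H\ge2$, the parameters $\sigma>0$ and $\theta\in(0,1)$ are arbitrary but fixed, and $P_C$ is the metric projection onto $C$. As in [5], $\operatorname{dom}g$ is closed and $\Omega\neq\emptyset$.

We call $f:H\to\mathbb R$ *$L$-smooth* if $\nabla f$ is $L$-Lipschitz. In that case $\alpha_k\ge\min\{\sigma,\delta\theta/L\}$, so all hypotheses of [5] hold except possibly the one on $\delta$. We say that $f$ has *condition number at most $\kappa$* if it is $\mu$-strongly convex and $\kappa\mu$-smooth for some $\mu>0$.

**Definition 2.1.** An algorithm *succeeds* on (1.1) if, for every $x^0\in\operatorname{dom}g$, all iterates are defined and $x^k\to P_\Omega(x^0)$ strongly. It *breaks down* from $x^0$ if at some iteration the set onto which $x^0$ must be projected is empty.

**Fact 2.2** ([10, Theorem 2.1.5], [11, Theorem 18.15]). *If $h$ is convex and $D$-smooth with $D>0$, then*

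$$h(z')\ge h(z)+\langle\nabla h(z),z'-z\rangle+\frac1{2D}\|\nabla h(z')-\nabla h(z)\|^2\quad\text{for all }z,z'\in H.$$

*If $f$ is $\mu$-strongly convex and $L$-smooth, then $f-\frac\mu2\|\cdot\|^2$ is convex and $(L-\mu)$-smooth.*

The next lemma is the standard convergence argument of [1, 3, 5]. We include it to show that it works for any $\delta$.

**Lemma 2.3.** *For either algorithm, whenever $x^{k+1}$ is defined,*

$$\langle x^k-x^0,x^{k+1}-x^k\rangle\ge0,\qquad\langle x^k-y^k,x^{k+1}-x^k\rangle\le-\tfrac12\|x^k-y^k\|^2.\tag{2.1}$$

*In particular, $\|x^k-x^0\|$ is nondecreasing. Suppose that $\inf_k\alpha_k>0$.*

(i) *If $f$ is strongly convex and $(x^k)$ is infinite and bounded, then it converges strongly to the minimizer.*

(ii) *If $\Omega\subset E_k$ whenever $x^k$ is defined, then all iterates are defined and $x^k\to P_\Omega(x^0)$.*

*Proof.* The first inequality follows from the definition of $Q_k$ or from the characterization of projections. The second says that $x^{k+1}\in E_k$. Together they give

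$$\tfrac14\|x^k-y^k\|^2\le\|x^{k+1}-x^k\|^2\le\|x^{k+1}-x^0\|^2-\|x^k-x^0\|^2.$$

Thus $x^k-y^k\to0$ if $(x^k)$ is infinite and bounded. By (1.2), the vectors

$$w^k=\frac{x^k-y^k}{\alpha_k}+\nabla f(y^k)-\nabla f(x^k)\in\partial(f+g)(y^k)\tag{2.2}$$

then tend to zero. Strong monotonicity of $\partial(f+g)$ proves (i).

In case (ii), induction shows that $\Omega$ lies in every set onto which $x^0$ is projected. For Algorithm 1.1 this uses $E_k\cap Q_k\subset Q_{k+1}$. So all iterates exist and $\|x^k-x^0\|\le\|P_\Omega(x^0)-x^0\|$. By (2.2), every weak cluster point is in $\Omega$, and by weak lower semicontinuity of the norm it equals $P_\Omega(x^0)$. The norm bound turns weak convergence into strong convergence. □

We now describe one accepted step $y=J(x,\alpha)\ne x$ relative to a minimizer. Translate the minimizer to $0$ and choose the unit of length so that $e=x-y$ is a unit vector. Put $u=-\langle e,y\rangle$. Since $\|y\|^2-\|x\|^2=2u-1$, *the cut contains the minimizer if and only if $u\le1/2$.*

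**Lemma 2.4.** *Let $f$ be $L$-smooth and $\mu$-strongly convex, where $\mu=0$ is allowed. Put $m=\alpha\mu$, and let $D>0$ satisfy $D\ge\alpha(L-\mu)$. There are vectors $p$, $q$ and $r=p-q$ such that the quantities*

$$\begin{aligned}
I_1&=\langle p,x\rangle-\|p\|^2/D,\\
I_2&=\langle q,y\rangle-\|q\|^2/D,\\
I_3&=\langle p,x\rangle-\langle q,x-y\rangle-(\|p\|^2-\langle p,q\rangle+\|q\|^2)/D,\\
I_4&=\langle r,x-y\rangle-\|r\|^2/D
\end{aligned}$$

*are nonnegative, and*

$$u\le-\langle mx+p,y\rangle,\qquad\|me+r\|\le\delta.\tag{2.3}$$

*Proof.* The function $h(z)=\alpha f(z)-\alpha\langle\nabla f(0),z\rangle-\frac m2\|z\|^2$ is convex and $D$-smooth, and $\nabla h(0)=0$. Put $p=\nabla h(x)$ and $q=\nabla h(y)$.

Adding Fact 2.2 in both directions for the pairs $\{0,x\}$, $\{0,y\}$ and $\{x,y\}$ gives $I_1,I_2,I_4\ge0$. Adding it for $(z,z')=(x,0),(y,x),(0,y)$ gives $I_3\ge0$.

We have $e-\alpha\nabla f(x)\in\alpha\partial g(y)$ and $-\alpha\nabla f(0)\in\alpha\partial g(0)$. So monotonicity of $\partial g$ gives the first part of (2.3). The second part is (1.2). □

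We shall also use $I_1\ge0$ and $I_3\ge0$ in the equivalent forms

$$-\langle p,y\rangle\le\langle p,e\rangle-\frac{\|p\|^2}D,\qquad-\langle p,y\rangle\le\langle r,e\rangle-\frac{\|p\|^2-\langle p,r\rangle+\|r\|^2}D.\tag{2.4}$$

## 3 Main Results

We begin with the construction. It leads both algorithms along a long straight line to one wrong cut. The next iterate is farther from $x^0$ than the minimizer is, and then no recovery is possible.

Identify a plane in $H$ with $\mathbb R^2$. Let $u>1/2$, $t\ge0$, $m>0$ and $D>0$, and put

$$e=(1,0),\qquad y=(-u,t),\qquad x=y+e,\qquad K=y+\{s_1e-s_2y:s_1,s_2\ge0\}.$$

For a compact convex set $T\subset\mathbb R^2$ containing $0$, define

$$h(z)=\max_{v\in T}\Big\{\langle v,z\rangle-\frac{\|v\|^2}{2D}\Big\},\qquad z\in H.$$

This function is convex and $D$-smooth, with $\nabla h(z)=P_T(Dz)$. Given $p\in T$, set

$$\xi=e-mx-p,\qquad f(z)=\frac1\sigma\Big(\frac m2\|z\|^2+h(z)+\langle\xi,z\rangle\Big).\tag{3.1}$$

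Then $f$ is $m/\sigma$-strongly convex and $(m+D)/\sigma$-smooth.

**Lemma 3.1.** *Assume that*

(B1) $\nabla h(x+se)=p$ *for all* $s\ge0$;

(B2) $\|me+p-\nabla h(z)\|\le\delta$ *for all* $z\in[y,x]$;

(B3) $\langle\xi,y\rangle=0$ *and* $\langle\xi,e\rangle\ge0$.

*If $g$ is the indicator function of $K$, there is $x^0\in K$ from which both algorithms break down. If $\xi=0$, $m\le1$ and we take $g=0$ instead, there is $x^0$ from which each algorithm either breaks down or satisfies $\|x^k\|\to\infty$.*

*Proof.* There are four steps, and the first three cover both choices of $g$.

**Step 1** Show that $\Omega=\{0\}$. We have $0\in K$ and $\sigma\nabla f(0)=\xi$. By (B3), $\langle\xi,z\rangle\ge0$ on $K$, and in the case $g=0$ we have $\xi=0$. Thus $0$ is a minimizer. It is unique by strong convexity.

**Step 2** Show that $\sigma$ is accepted at $x+se$ for every $s\ge0$. By (B1), $\sigma\nabla f(x+se)=(1+ms)e$, so the forward point is $y+(1-m)se$. If $m\le1$, this point is in $K$. If $m>1$, its projection onto $K$ is $y$, because $\langle e,-y\rangle>0$. Hence

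$$J(x+se,\sigma)=x+(s-\ell)e,\qquad\ell=1+m's,\qquad m'=\min\{m,1\}.$$

Call this point $z$. It lies on the ray from $y$ through $x$, and by (B1) the bound (B2) holds on that whole ray. Also $m\le\delta$, by (B2) at $x$. Therefore

$$\sigma\|\nabla f(x+se)-\nabla f(z)\|=\|m\ell e+p-\nabla h(z)\|\le\delta+m(\ell-1)\le\delta\ell,$$

which is (1.2).

**Step 3** Show that, for a suitable $x^0$, an infinite run is unbounded. Put

$$s_j=\frac{(1-m'/2)^{-j}-1}{m'}.$$

Then $s_0=0$, $s_j\to\infty$ and $s_j-(1+m's_j)/2=s_{j-1}$. Start at $x^0=x+s_ne$.

While the iterates stay on this ray, the cuts and the sets $Q_k$ impose only upper bounds on the first coordinate, and the newest cut is the strongest. So both algorithms take $x^{k+1}=(x^k+y^k)/2$. By Step 2, $x^k=x+s_{n-k}e$ for $k\le n$, and $x^{n+1}=(\frac12-u,t)$. Writing $x^0=(X,t)$, we get

$$\|x^{n+1}-x^0\|^2-\|x^0\|^2=(2u-1)X+(u-\tfrac12)^2-t^2.$$

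Fix $n$ so large that this is positive. Since $\|x^k-x^0\|$ is nondecreasing, the iterates cannot converge to $0$. By Lemma 2.3(i), an infinite run satisfies $\|x^k\|\to\infty$.

**Step 4** Show that there is no infinite run when $g$ is the indicator function of $K$. The cone $K_0=K-y$ has opening angle less than $\pi/2$. In particular, $P_{K_0}(sz)=\max\{s,0\}z$ for $z\in K_0$ and $s\in\mathbb R$.

Suppose that the run is infinite. Since $\nabla h$ is bounded,

$$x^k-\alpha_k\nabla f(x^k)=y+(1-\alpha_km/\sigma)(x^k-y)+O(1).$$

Projecting onto $K$ gives $x^k-y^k=\lambda_kx^k+O(1)$, where $\lambda_k=\min\{1,\alpha_km/\sigma\}$ is bounded away from zero. Put $d^k=x^{k+1}-x^k$. By (2.1), there are constants $C_1,C_2>0$ such that, for large $k$,

$$-C_1\|d^k\|\le\langle x^k,d^k\rangle\le C_1\|d^k\|-C_2\|x^k\|^2.$$

Hence $\|d^k\|/\|x^k\|\to\infty$, and the angle between $x^k$ and $d^k$ tends to $\pi/2$. So the angle between $x^k-y$ and $x^{k+1}-y$ also tends to $\pi/2$. This is impossible, since both vectors belong to $K_0$. □

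When $T$ is the segment $[0,p]$, conditions (B1) and (B2) follow from

$$\langle p,e\rangle\ge0,\qquad D\langle p,x\rangle\ge\|p\|^2,\qquad\|me+p\|\le\delta.\tag{3.2}$$

Indeed, $P_T(Dz)=p$ whenever $D\langle p,z\rangle\ge\|p\|^2$, and $\|me+sp\|$ is nondecreasing in $s\in[0,1]$.

**Theorem 3.2.** *Let $L>0$ and $M=\sigma L$. If $M\le2$, both algorithms succeed for every $\delta>0$, every convex $L$-smooth $f$ and every $g$. If $M>2$, the following statements hold for each algorithm.*

(i) *It succeeds for all convex $L$-smooth $f$ and all $g$ if and only if*

$$\delta\le\delta_0:=\tfrac12\big(M-\sqrt{M^2-2M}\big).$$

*For larger $\delta$, it can break down with $f$ strongly convex.*

(ii) *It succeeds for all convex $L$-smooth $f$ with $g=0$ if and only if*

$$\delta\le\delta_1:=\tfrac12\big(M+1-\sqrt{M^2-3}\big).$$

*For larger $\delta$, it can fail with $f$ strongly convex.*

*Proof.* Define

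$$\varphi_0(s)=s-\frac{s^2}M,\qquad\varphi_1(s)=s-\frac{1-s+s^2}M.$$

For $M>2$, both functions are increasing on $(-\infty,1]$. Moreover, $\varphi_i(\delta_i)=1/2$ and $1/2<\delta_i<1$ for $i=0,1$.

**Step 1** Show sufficiency. By Lemma 2.3(ii), it is enough to prove that $u\le1/2$ for every accepted step and every minimizer. Apply Lemma 2.4 with $m=0$ and $D=M$, so that $u\le-\langle p,y\rangle$ and $\|r\|\le\delta$. The first part of (2.4) gives $u\le\varphi_0(\|p\|)\le M/4$. This settles the case $M\le2$.

Let $M>2$ and $\delta\le\delta_0$. If $\|p\|\le\delta_0$, then $u\le\varphi_0(\|p\|)\le1/2$. Otherwise $\|p\|\ge\|r\|$, so $\|p\|^2\ge\langle p,r\rangle$. The second part of (2.4) then gives $u\le\varphi_0(\|r\|)\le1/2$.

If $g=0$, then $p=e$, and the second part of (2.4) gives $u\le\varphi_1(\langle r,e\rangle)$. This is at most $1/2$ when $\delta\le\delta_1$.

**Step 2** Show necessity in (i). Choose $\rho$ and $u$ with

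$$\delta_0<\rho<\min\{\delta,1\},\qquad\tfrac12<u<\varphi_0(\rho).$$

In the construction, take $t$ large, $m=t^{-3}$, $D=M-m$ and

$$p=\Big(\rho,\ -\frac{u(1-\rho)+m\langle x,y\rangle}t\Big),\qquad T=[0,p].$$

Then $\langle p,y\rangle=-u-m\langle x,y\rangle$, so $\langle\xi,y\rangle=0$. As $t\to\infty$,

$$p\to\rho e,\qquad\langle\xi,e\rangle\to1-\rho>0,\qquad D\langle p,x\rangle-\|p\|^2\to M(\varphi_0(\rho)-u)>0.$$

Thus (3.2) and (B3) hold for large $t$, and Lemma 3.1 applies.

**Step 3** Show necessity in (ii). Choose $\rho$, $u$ and $\varepsilon>0$ with

$$\delta_1<\rho<\min\{\delta,1\},\qquad\tfrac12<u<\varphi_1(\rho)-\varepsilon.$$

Again let $m=t^{-3}$ and $D=M-m$. Take $T=\operatorname{conv}\{0,p,q\}$, where

$$p=e-mx,\qquad q=\Big(1-\rho,\ \frac{u(1-\rho)+(1-\rho)^2/M+\varepsilon}t\Big).$$

Then $\xi=0$. As $t\to\infty$, we have $p\to e$, $q\to(1-\rho)e$ and

$$\begin{aligned}
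\langle Dx-p,p\rangle&\to M(\varphi_1(1)-u),&\langle Dx-p,p-q\rangle&\to M(\varphi_1(\rho)-u-\varepsilon),\\
\langle Dy-q,q\rangle&\to M\varepsilon,&\langle Dy-q,q-p\rangle&\to M(\varepsilon+u)+1-\rho.
\end{aligned}$$

All four limits are positive. So for large $t$ the characterization of $P_T$ gives $\nabla h(x)=p$ and $\nabla h(y)=q$. The two quantities in the first row increase when the point $Dx$ is moved in the direction $e$, which proves (B1).

For $z\in[y,x]$, monotonicity places the first coordinate of $\nabla h(z)$ between those of $q$ and $p$. Its second coordinate tends to zero uniformly as $t\to\infty$, because $\nabla h(z)\in T$. Hence the left side of (B2) is at most $\rho+o(1)$, and Lemma 3.1 applies with $g=0$. □

**Corollary 3.3.** *Theorems 3.1 and 3.2 of [5] remain true for $\delta=1/2$. Both are false for every $\delta>1/2$, even if $g=0$ and $f$ is smooth and strongly convex.*

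*Proof.* For $z\in\Omega$, inequality (3.10) of [5] gives

$$\|y^k-z\|^2\le\|x^k-z\|^2-(1-2\delta)\|x^k-y^k\|^2.$$

Its derivation does not use $\delta<1/2$, so Lemma 2.3(ii) covers $\delta=1/2$. The second claim follows from Theorem 3.2(ii), since $\delta_1\to1/2$ as $L\to\infty$. □

We next let $L$ be arbitrary and bound only the condition number. Let $\kappa>1$ and $\beta=1/\kappa$. For $b\in[\beta,1]$ and $c\in(0,\pi/2]$, put

$$a=\arcsin\frac{b+\beta/b}{1+\beta},\qquad\Phi(b,c)=\frac{\sin\frac{a+c}2}{\sin c}\sqrt{1+2b\sin c+b^2},$$

and define

$$\delta^*(\kappa)=\min_{b,c}\Phi(b,c).\tag{3.3}$$

For $c<a$ we have

$$\partial_c\log\Phi=\frac12\cot\frac{a+c}2+\frac{b\cos c}{1+2b\sin c+b^2}-\cot c<0,$$

because each of the first two terms is less than $\frac12\cot c$. Also $a\ge2\arctan\sqrt\beta>0$. So the minimum exists and is attained with $c\ge a$. Note that $\delta^*(\kappa)\le\Phi(\beta,\pi/2)=1+\beta<2$.

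**Theorem 3.4.** *Let $\kappa>1$. Each algorithm succeeds for all $f$ with condition number at most $\kappa$ and all $g$ if and only if $\delta\le\delta^*(\kappa)$. For $\delta>\delta^*(\kappa)$, there are a problem in this class and a starting point from which both algorithms break down.*

*Proof.* Steps 1–3 prove sufficiency. Let $\delta\le\delta^*(\kappa)$, and suppose that some accepted step has $u>1/2$. By Lemma 2.3(ii), it is enough to reach a contradiction. Apply Lemma 2.4 with $m>0$ and $D=(\kappa-1)m$. From here on we use only the inequalities of that lemma.

**Step 1** Show that we may take $\|x\|=\|y\|$. Put $\chi=-\langle p,y\rangle$. The first part of (2.3) reads

$$\chi\ge(1-m)u+m\|y\|^2.\tag{3.4}$$

Since $I_4\ge0$, we have $m\le\langle me+r,e\rangle\le\delta<2$. As $\|y\|\ge u>1/2$, it follows that $\chi\ge u(1-m(1-u))>0$.

We now change $y$ and $q$, keeping $e,r,m,D$ fixed and setting $x=y+e$ and $p=q+r$. This leaves $I_4$ and $\|me+r\|$ unchanged.

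First replace $(y,q)$ by $(\tau y,q)$ with $0<\tau\le1$. Then $u$ and $\chi$ are multiplied by $\tau$. So (2.4) is preserved, and (3.4) becomes strict if $\tau<1$. Decrease $\tau$ from $1$ until either $u=1/2$ or $I_2=0$.

If $I_2=0$ and still $u>1/2$, replace the current $(y,q)$ by $(\tau y,\tau q)$ with $\tau=1/(2u)$. Then $I_2$ remains zero. As polynomials in $\tau$, both $I_1$ and $I_3$ have constant term $I_4$ and quadratic coefficient $I_2=0$. They are therefore affine, and nonnegative on $[0,1]$. The new value of $\chi$ is $\tau\chi+\tau(1-\tau)\langle q,y\rangle\ge\tau\chi$, so (3.4) again holds strictly.

In either case we end with $u=1/2$, that is, $\|x\|=\|y\|$, and with $-\langle mx+p,y\rangle>1/2$. Divide $x,y$ by $\|y\|$, divide $p,q$ by $\kappa m\|y\|$, and divide $m,D$ by $\kappa m$. We obtain unit vectors $x,y$ and vectors $p,q$ that satisfy $I_1,I_2,I_3\ge0$ with $D=1-\beta$, and

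$$\|x-y\|\,\|p-q+\beta(x-y)\|<-2\delta\langle p+\beta x,y\rangle.\tag{3.5}$$

**Step 2** Show that $q=0$ is the worst case. Fix $x$ and $y$, and regard $I_1,I_2,I_3$ as functions of $(p,q)$. They are concave. Let $\nu$ be the minimum of

$$\frac{\|p+\beta(x-y)\|}{\eta(p)},\qquad\eta(p)=-\langle p+\beta x,y\rangle,$$

over the points of the ball $\{I_1\ge0\}$ with $\eta(p)>0$. Such points exist by (3.5). Projecting $p$ onto $\operatorname{span}\{x,y\}$ preserves feasibility and does not increase the quotient. The numerator is at least $\eta(p)+\beta$, as one sees by pairing with $-y$. Hence the minimum is attained at some $p_*$.

Write

$$\eta_*=\eta(p_*),\qquad z=p_*/D,\qquad p_*+\beta(x-y)=\omega n,$$

where $\|n\|=1$ and $\omega=\nu\eta_*$. Then $\nu\ge1+\beta/\eta_*$. Consider the convex function

$$\Psi(p,q)=\|p-q+\beta(x-y)\|-\nu\eta(p).$$

On the ball, $\Psi(\cdot,0)$ attains its minimum value $0$ at $p_*$. Its gradient there is $n+\nu y\ne0$. So $I_1=0$ at $p_*$, and for some $\lambda>0$,

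$$n+\nu y=\lambda(x-2z).\tag{3.6}$$

The equation $I_1=0$ means that $\|x-2z\|=1$. Hence $\lambda=\|n+\nu y\|$. Using $\omega\langle n,y\rangle=-(\eta_*+\beta)$, we get

$$\lambda\omega\ge(\nu-1)\eta_*\ge\beta,\qquad\lambda^2=1+\nu^2-\frac{2(\eta_*+\beta)}{\eta_*}<\nu^2.\tag{3.7}$$

We also have $\omega n=z+\beta(x-z)-\beta y$. Multiplying this by $\lambda$ and adding (3.6) gives

$$n=\lambda_3(x-z)-\lambda_2y,\qquad\lambda_3=\frac{\lambda(1+\beta)}{1+\lambda\omega},\qquad\lambda_2=\frac{\nu+\lambda\beta}{1+\lambda\omega}.\tag{3.8}$$

By (3.7), $0<\lambda_3\le\min\{\lambda,\lambda_2\}$. Therefore

$$\Psi-(\lambda-\lambda_3)I_1-(\lambda_2-\lambda_3)I_2-\lambda_3I_3$$

is convex in $(p,q)$. It vanishes at $(p_*,0)$, where its two partial gradients are

$$n+\nu y-\lambda(x-2z)\qquad\text{and}\qquad-n-\lambda_2y+\lambda_3(x-z).$$

These are zero by (3.6) and (3.8), so the function is nonnegative everywhere. Thus $\Psi\ge0$ whenever $I_1,I_2,I_3\ge0$. With (3.5), this gives

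$$\delta>\tfrac12\nu\|x-y\|.\tag{3.9}$$

**Step 3** Show that $\frac12\nu\|x-y\|\ge\delta^*(\kappa)$. Put $v=p_*+\beta x$. The equation $I_1=0$ becomes

$$\|v\|^2-(1+\beta)\langle v,x\rangle+\beta=0.\tag{3.10}$$

So $v$ lies on the sphere with diameter $[\beta x,x]$, and $b=\beta/\|v\|\in[\beta,1]$. By (3.10), the angle between $v$ and $x$ is $\pi/2-a$. Since $\eta_*>0$, the angle between $v$ and $y$ is $\pi/2+c$ for some $c\in(0,\pi/2]$. The angle between $x$ and $y$ is then at least $a+c$. Consequently

$$\tfrac12\|x-y\|\ge\sin\frac{a+c}2,\qquad\nu=\frac{\|v-\beta y\|}{-\langle v,y\rangle}=\frac{\sqrt{1+2b\sin c+b^2}}{\sin c}.$$

Now (3.9) gives $\delta>\Phi(b,c)\ge\delta^*(\kappa)$, a contradiction.

**Step 4** Show necessity. Let $\delta>\delta^*(\kappa)=\Phi(b,c)$ with $c\ge a$. Put $\gamma=(a+c)/2$ and $\psi=(c-a)/2$. For $\varepsilon\ge0$, define

$$\hat x=(\sin\gamma,\cos\gamma),\qquad\hat y=(-\sin\gamma-\varepsilon,\cos\gamma),\qquad v=\frac\beta b(\cos\psi,-\sin\psi).\tag{3.11}$$

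Then $\langle v,\hat x\rangle=(\beta/b)\sin a$, so $v$ and $\hat x$ satisfy (3.10). At $\varepsilon=0$ we have $\langle v,\hat y\rangle=-(\beta/b)\sin c$. Set

$$\ell=\|\hat x-\hat y\|,\qquad\Lambda=\frac{\langle\hat x-\hat y,\hat y\rangle}{\langle v,\hat y\rangle}>0.$$

At $\varepsilon=0$, the number $\Lambda\|v-\beta\hat y\|/\ell$ equals $\Phi(b,c)$. Fix $\varepsilon>0$ so small that it is less than $\delta$. In the construction, take

$$x=\frac{\hat x}\ell,\quad y=\frac{\hat y}\ell,\quad m=\Lambda\beta,\quad D=\Lambda(1-\beta),\quad p=\frac\Lambda\ell(v-\beta\hat x),\quad T=[0,p].$$

Then $u=(\sin\gamma+\varepsilon)/(2\sin\gamma+\varepsilon)>1/2$ and $(m+D)/m=\kappa$.

We check (3.2). Since $\gamma+\psi\le\pi/2$, we have $\cos\psi\ge\sin\gamma\ge b\sin\gamma$, so $\langle p,e\rangle\ge0$. Equation (3.10) gives $D\langle p,x\rangle=\|p\|^2$. Moreover, $\|me+p\|=\Lambda\|v-\beta\hat y\|/\ell<\delta$.

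Finally, $\xi=e-\Lambda v/\ell$ is orthogonal to $y$ by the choice of $\Lambda$. Its coordinates therefore satisfy $u\xi_1=t\xi_2\ge0$. This is (B3), and Lemma 3.1 applies. □

**Proposition 3.5.** *For $1<\kappa\le2$, $\delta^*(\kappa)=1+1/\kappa$. For every $\kappa>1$,*

$$\Gamma\le\delta^*(\kappa)\le\Gamma\sqrt{1+4\kappa^{-2/3}+\kappa^{-1}},\qquad\Gamma=\frac{(1+\kappa^{-1/3})^{3/2}}{2\sqrt{1+\kappa^{-1}}}.$$

*In particular, $\delta^*(\kappa)=\frac12+\frac34\kappa^{-1/3}+O(\kappa^{-2/3})$ as $\kappa\to\infty$.*

*Proof.* Take (3.11) at a minimizer of $\Phi$, with $\varepsilon=0$. Put $s=\sin\gamma$ and $\eta=-\langle v,\hat y\rangle$. Since $v$ lies on the sphere with diameter $[\beta\hat x,\hat x]$,

$$0<\eta\le\frac{1+\beta}2(2s^2-1)+\frac{1-\beta}2=(1+\beta)s^2-\beta.$$

Hence

$$\delta^*(\kappa)\ge s\Big(1+\frac\beta\eta\Big)\ge\frac{(1+\beta)s^3}{(1+\beta)s^2-\beta}.$$

For $\beta\ge1/2$ the last expression is at least $1+\beta$, because

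$$s^3-(1+\beta)s^2+\beta=(1-s)\big(\beta(1+s)-s^2\big)\ge0.$$

This proves the first claim.

Now let $a_0=2\arctan\sqrt\beta$, which is the least value of $a$ and is attained at $b=\sqrt\beta$. By Hölder's inequality,

$$\Phi(b,c)\ge\frac{\sin\frac{a_0+c}2}{\sin c}=\frac12\left(\frac{\cos\frac{a_0}2}{\cos\frac c2}+\frac{\sin\frac{a_0}2}{\sin\frac c2}\right)\ge\frac12\Big(\cos^{2/3}\tfrac{a_0}2+\sin^{2/3}\tfrac{a_0}2\Big)^{3/2}=\Gamma.$$

The last inequality is an equality when $\tan(c/2)=\beta^{1/6}$. Taking this $c$ and $b=\sqrt\beta$, and using $\sin c\le2\beta^{1/6}$, gives the upper bound. □

**Remark 3.6.** When $\delta<1$, the failures above are caused by the projection step. For the plain iteration $x^{k+1}=y^k$, relations (1.2) and (2.2) give

$$(f+g)(x^{k+1})\le(f+g)(x^k)-\frac{1-\delta}{\alpha_k}\|x^k-y^k\|^2.$$

Thus $w^k\to0$, and the plain iteration converges strongly on all our examples with $\delta<1$. Such examples exist whenever $\sigma L>2$. They also exist with condition number at most $13$, since $\delta^*(13)\le\Phi(1/5,\pi/3)<0.99$.

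## 4 A Numerical Example and the LASSO Problem

We first give an instance of the construction that can be checked by hand.

**Example 4.1.** In $\mathbb R^2$, let $\sigma=1$, $\delta=0.9$, $m=1/19$, $D=5$ and

$$x=\big(\tfrac25,1\big),\qquad y=\big(-\tfrac35,1\big),\qquad p=\big(\tfrac45,-\tfrac4{25}\big),\qquad T=[0,p].$$

Let $f$ be given by (3.1), and let $g$ be the indicator function of $K$. The vector $\xi=(17/95,51/475)$ satisfies (B3). Also $D\langle p,x\rangle=0.8$, $\|p\|^2=0.6656$ and $\|me+p\|<0.87$, so (3.2) holds.

Start from

$$x^0=x+19\big((38/37)^9-1\big)e\approx(5.554,1).$$

Both algorithms reach $x^9=x$ and $x^{10}=(-0.1,1)$ without backtracking. Here $\|x^{10}-x^0\|\approx5.654$, while the minimizer is at distance $\|x^0\|\approx5.643$ from $x^0$. By Steps 3 and 4 of Lemma 3.1, both algorithms break down after finitely many further iterations.

The experiments in [5] use $\delta=0.4$ for the LASSO problem

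$$\min_{z\in\mathbb R^N}\ \tfrac12\|Az-d\|_2^2+\lambda\|z\|_1,\qquad\lambda>0.\tag{4.1}$$

For this problem an elementary argument allows a much larger tolerance.

**Proposition 4.2.** *If $f$ is a continuous convex quadratic function and $\delta\le2$, both algorithms succeed for every $g$. For every $\delta>2$, both fail for some such $f$ with $g=0$, and also for some instance of (4.1).*

*Proof.* Let $B$ be the Hessian of $f$, and use the normalization of Lemma 2.4 with $m=0$. Then $p=\alpha Bx$, and (2.3) gives

$$u\le-\alpha\langle Bx,y\rangle=\frac\alpha4\langle Be,e\rangle-\frac\alpha4\langle B(x+y),x+y\rangle\le\frac\delta4.$$

So Lemma 2.3(ii) applies when $\delta\le2$.

Now let $2<M\le\delta$ and $B=(M/\sigma)I$, so that $\sigma$ is always accepted. Either take $g=0$, or take (4.1) with $A=\sqrt{M/\sigma}\,I$ and with $d$ chosen so that every entry of the minimizer exceeds $M$. Let $\bar x$ be the minimizer and $x^0=\bar x+e$, where $e$ is a unit coordinate vector. In both cases $y^0=\bar x+(1-M)e$. Hence

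$$\|x^1-x^0\|=M/2>1=\|\bar x-x^0\|,$$

and Lemma 2.3 rules out convergence to $\bar x$. □

## 5 Conclusions

In dimension at least two, the condition $\delta<1/2$ in the hybrid and shrinking forward-backward theorems of [5] can be relaxed to $\delta\le1/2$ and no further, although the plain iteration allows every $\delta<1$. A bound on $\sigma L$ or on the condition number enlarges the range by an amount that we have determined exactly, and this amount is the same for both algorithms. The gain from a condition number bound decays like $\frac34\kappa^{-1/3}$. For the LASSO problem the tolerance can be raised to $2$. For $\kappa>2$ the threshold is given by the two-variable minimum (3.3), which we have not reduced to a closed form.
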